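# Edge Connectivity and the Value of Security Diffusion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a security diffusion game, a defender spreads a budget $\Phi$ over a network. An attacker then captures nodes one by one until a time limit $T$. The value of the game is known for stars and cliques. We ask which property of an arbitrary network governs it, and show that the answer is edge connectivity.

Let $L(\lambda)$ be the size of the largest set of nodes in which every two are joined by at least $\lambda$ edge-disjoint paths. For every connected network with $n$ nodes and $m$ edges, if $\Phi\ge 2m$ and $\rho=\Phi/T\ge1$, then the number of nodes captured under optimal play lies between $L(C\rho^2\log^2 n)-4\rho$ and $L(\varepsilon\rho)+2\varepsilon n$. Here $C$ is an absolute constant and $\varepsilon>0$ is arbitrary. Both exponents of $\rho$ inside $L$ are optimal. We also characterize the families of networks in which a budget proportional to the time limit confines the attacker to any prescribed fraction of the nodes.

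## 1 Introduction

Waniek, Michalak and Alshamsi [1] introduced security diffusion games to describe attacks that are planned step by step, such as the poaching of customers or recruitment to a covert group. The time needed to capture a node grows with its degree and its protection, and it is divided by the number of its captured neighbours. They solved the game on stars and cliques and gave an optimal attack on trees. For arbitrary networks they proved that the attacker's problem is NP-complete, gave exact methods for small instances, and compared centrality-based defenses by simulation.

The underlying process, without a defender, is due to Alshamsi, Pinheiro and Hidalgo [2]. Waniek et al. [3] gave exact algorithms for it on networks of bounded treewidth and degree, and proved logarithmic lower bounds on its approximability. These works do not tell us which networks can be defended. In some simpler games that question has a structural answer. For instance, the value of the wiretap game is the reciprocal of the strength of the graph [4].

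We therefore ask: *which property of a network decides how many nodes the defender loses?*

Node connectivity is a tempting answer, since resources are placed on nodes. Known packing theorems provide light connected subgraphs when node connectivity is high [5, 6]. It is nevertheless the wrong parameter, because even a cut node is cheap to capture once many of its neighbours have fallen. We show that the right parameter is the edge connectivity between pairs of nodes. For every connected network with $\Phi\ge2m$ and $\rho=\Phi/T\ge 1$, and every $\varepsilon>0$,

$$
L(C\rho^2\log^2 n)-4\rho\;\le\;\text{value of the game}\;\le\;L(\varepsilon\rho)+2\varepsilon n .
$$

The function $L$ is computable in polynomial time, and neither exponent of $\rho$ inside it can be improved. To our knowledge, no structural two-sided estimate of the value on arbitrary networks has been published.

The upper bound comes from defending small cuts. Most of the work lies in the lower bound. We prove that, starting from one of its members, a set of pairwise $\lambda$-edge-connected nodes can be captured in time $O\big((\Phi+m)\sqrt{\log n\log\lambda/\lambda}\big)$ against every defense. If the set is the whole network, the time drops to $O((\Phi+m)\log\lambda/\lambda)$. A third bound, which is weaker in $\lambda$ but has no factor $\log n$, yields an exact characterization of defensible families of networks.

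We use the theorems of Gomory and Hu [7] and of Lau [8], and we borrow several ideas. The counting in Section 4.2 is modelled on the maximum adjacency orderings of Nagamochi and Ibaraki [9]. Charging an attack to a random sample is in the spirit of the sample-and-augment method [10] and of the sampling lemma of Karger, Klein and Tarjan [11]. The trade-off behind the square root is already visible in the wheel network of [2], and a similar square root occurs in the Even–Tarjan bound on distances in unit-capacity networks [12].

## 2 Preliminaries

Throughout, $G=(V,E)$ is a simple connected undirected network with $n\ge2$ nodes and $m$ edges. We write $N(v)$ for the neighbours of $v$ and $d(v)$ for its degree. The symbol $\log$ denotes the logarithm to base $2$.

A *cut* is the set of edges between a set of nodes and its complement. A set $K\subseteq V$ is *$\lambda$-edge-connected* if every cut separating two nodes of $K$ has at least $\lambda$ edges. Equivalently, every two nodes of $K$ are joined by at least $\lambda$ edge-disjoint paths, which may leave $K$. The maximal such sets partition $V$, and we call them *$\lambda$-classes*. For real $\lambda>0$, let $L(\lambda)$ be the size of the largest $\lambda$-class.

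We use two known results.

- **Gomory and Hu [7].** One can compute in polynomial time a tree on $V$ with the following property. For a tree edge $e$, let $C_e$ be the cut of $G$ between the two components obtained by deleting $e$ from the tree. Then the minimum size of a cut separating $u$ and $v$ is the minimum of $|C_e|$ along the tree path from $u$ to $v$.
- **Lau [8].** If $K$ is $26k$-edge-connected, then $G$ has $k$ edge-disjoint trees, each containing $K$. A family of such trees whose size is within a constant factor of the maximum can be found in polynomial time.

## 3 The Value of a Security Diffusion Game

**Definition 1 (Security Diffusion Game [1]).** In the game $(G,\Phi,T)$, where $\Phi,T>0$, the defender picks $\phi:V\to\mathbb R_{\ge0}$ with $\sum_v\phi(v)\le\Phi$. The attacker sees $\phi$ and activates nodes one at a time. Put $w(v)=d(v)+\phi(v)$. The first node $v$, called the seed, takes time $w(v)$. Every later node $v$ must have an active neighbour and takes time

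$$
\tau(v)=\frac{w(v)}{|N(v)\cap I|},
$$

where $I$ is the set of nodes already active. The attacker maximizes the number of nodes activated by time $T$, and the defender minimizes it. We denote this number under optimal play by $\operatorname{val}(G,\Phi,T)$.

We call $w(v)$ the *weight* of $v$, and write $w(U)=\sum_{v\in U}w(v)$ and $W=w(V)$. In the game, $W\le 2m+\Phi$. Our attacks work for general weights. We state them for a node $r$ that is already active and account for the seed in Section 5.

To *complete* a set is to activate all of its inactive nodes. A connected set $U$ that contains an active node, or a neighbour of one, can be completed in time at most $w(U)$.

**Example 1.** Join $r$ to a node $z$ by $100$ disjoint paths of length two. Give $z$ weight $100$ and each middle node weight $1$. Activating $j$ middle nodes and then $z$ takes time $j+100/j$. Following a single path takes time $101$. So does the Greedy heuristic of [1], which always activates the cheapest node. The best choice, $j=10$, takes time $20$.

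## 4 Strategies for Arbitrary Networks

We first give a defense that exploits small cuts (Section 4.1). We then give attacks that succeed when no small cut separates the targets. If the targets are all the nodes, a variant of Greedy is enough (Section 4.2). Example 1 shows that Greedy can fail otherwise, and Sections 4.3 and 4.4 treat the general case.

### 4.1 A Defense Based on Cuts

**Theorem 1.** *For every game $(G,\Phi,T)$ and every $\lambda>0$, the defender can compute in polynomial time a distribution under which at most $L(\lambda)+2\lambda nT/\Phi$ nodes are captured.*

*Proof.* To *spend $\beta$ on a cut $D$* is to add $\beta/(2|D|)$ to both ends of each edge of $D$. Suppose that an attack captures nodes on both sides of $D$. Let $v$ be the first captured node on the side opposite to the seed. Every neighbour of $v$ captured before $v$ is joined to it by an edge of $D$. The resources spent on $D$ therefore contribute at least $\beta/(2|D|)$ to $\tau(v)$. Contributions of different cuts add up, because the time of a fixed sequence is an affine function of $\phi$.

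In a Gomory–Hu tree, contract all edges $e$ with $|C_e|\ge\lambda$. The result is a tree whose nodes are the $\lambda$-classes. Root it arbitrarily. For each non-root class $Q$, let $D_Q$ be the cut given by the edge from $Q$ to its parent, so that $|D_Q|<\lambda$. Spend $\Phi|Q|/n$ on $D_Q$. The total spent is at most $\Phi$.

Let $X$ be the set captured by time $T$. Among the classes that meet $X$, at most one has all of $X$ in its subtree. Every other such class $Q$ is a non-root class, and $X$ meets both sides of $D_Q$. These classes together contain at least $|X|-L(\lambda)$ nodes. Hence

$$
T\ge \frac{\Phi}{2\lambda n}\big(|X|-L(\lambda)\big). \qquad\blacksquare
$$

### 4.2 Attacking a Well-Connected Network

**Theorem 2.** *Let $\lambda\ge1$ be an integer and let $w\ge0$. Suppose that $r$ and all nodes of positive weight belong to a $\lambda$-edge-connected set $K$. Starting from $r$, the whole network can be activated in time at most $(3+2\ln\lambda)W/\lambda$.*

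*Proof.* Give an inactive node $v$ with $j\ge1$ active neighbours the *price* $w(v)/j$ if $j<\lambda$, and the price $0$ if $j\ge\lambda$. The attacker always activates a node of least price. The steps with $j\ge\lambda$ take total time at most $W/\lambda$. Every other step takes time equal to its price.

For $t>0$, let $P(t)$ be the number of steps with price greater than $t$, and suppose that $P(t)\ge1$. Break the sequence, which begins with $r$, just before each such step. This gives $P(t)+1$ blocks. Each block begins with a node of $K$, so at least $\lambda$ edges leave it. Thus at least $\lambda P(t)/2$ edges join different blocks.

Now let $v$ have $j\ge1$ neighbours in earlier blocks. When its block began, $v$ was inactive and had exactly $j$ active neighbours, and every price exceeded $t$. So $j<\lambda$ and $t<w(v)/j$. Counting each edge between blocks at its later end gives

$$
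\frac{\lambda}{2}P(t)\le\sum_{v\in V}\big|\{i:1\le i<\lambda,\ t<w(v)/i\}\big|.
$$

This also holds when $P(t)=0$. The sum of the prices paid is therefore

$$
\int_0^\infty P(t)\,dt\le\frac{2W}{\lambda}\sum_{i=1}^{\lambda-1}\frac1i\le\frac{2W(1+\ln\lambda)}{\lambda}.\qquad\blacksquare
$$

The logarithm is necessary. In a clique on $\lambda+1$ nodes of equal weight, every sequence takes time $\frac{W}{\lambda+1}\sum_{i=1}^{\lambda}1/i$ after the seed.

### 4.3 Attacking a Well-Connected Set

The next theorem is our main technical result.

**Theorem 3.** *Let $\lambda\ge2$, let $w>0$, and let $K$ be a $\lambda$-edge-connected set containing $r$. Starting from $r$, all nodes of $K$ can be activated in time*

$$
O\left(W\sqrt{\frac{\log n\,\log\lambda}{\lambda}}\right).
$$

*A randomized polynomial-time algorithm finds an attack that meets this bound in expectation.*

The attacker follows one tree, chosen at random from many edge-disjoint trees containing $K$. She also marks a small random sample of the network and captures marked parts whenever she comes near them. Suppose that the next node $v$ of her tree has large weight. If many trees approach $v$ from the same place as hers, she can use their edges to reach $v$ cheaply. If the trees approach from many different places, then many of these places are marked. Either they are already active and make $v$ cheap, or she captures them just after $v$ and charges the time of $v$ to their weight. The remaining case is unlikely.

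We need a standard fact about splitting trees, proved in Appendix A.

**Lemma 1.** *Let $Y$ be a connected set with $w(Y)\ge h$ in which every node has weight less than $h$. Then $Y$ is a union of connected sets whose weights lie in $[h,4h)$ and sum to at most $2w(Y)$.*

*Proof of Theorem 3.* We may assume that $|K|\ge2$, so that $\lambda<n$. We may also assume that $\lambda$ exceeds a suitable constant, since time $W$ always suffices. By Lau's theorem we can find edge-disjoint trees $F_1,\dots,F_k$ containing $K$, where $2\le k\le\lambda$ and $k=\Omega(\lambda)$. Root them at $r$, and let $p_j(v)$ be the parent of $v$ in $F_j$. As $G$ is simple, the parents of a node in different trees are distinct.

**Scales and cells.** The *scales* are the numbers $2^sW/n^2$ for $s=0,1,\dots,\lfloor2\log n\rfloor+1$. There are at most $4\log n$ of them, and the largest exceeds $W$.

At scale $h$, a node is *light* if it differs from $r$ and has weight less than $h$. Otherwise it is *heavy*. Consider the components of the subgraph induced by the light nodes. A component of weight less than $h$ forms one *cell*. Every other component is covered by cells using Lemma 1. The following properties hold:

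- every cell is connected and has weight less than $4h$;
- a cell of weight less than $h$ is a whole component;
- the weights of the cells at scale $h$ sum to at most $2W$.

Assign to each light node one cell that contains it.

**Gates.** Fix a node $v\ne r$ and a scale $h\le w(v)$, and put $b=w(v)/h$. The node $v$ is heavy, and it takes time at most $h$ once it has at least $b$ active neighbours.

For a cell $Y$, let $a(Y)$ be the number of trees $F_j$ containing $v$ for which $p_j(v)$ is light and is assigned to $Y$. Call $Y$ *cheap* if

$$
w(Y)<h\cdot\min\{1,\ a(Y)/b\}.
$$

Each tree $F_j$ containing $v$ receives a set of nodes, called its *gate* for $(v,h)$:

1. If $p_j(v)$ is heavy, the gate is $\{p_j(v)\}$.
2. If $p_j(v)$ is light and its cell $Y$ is not cheap, the gate is $Y$.
3. If $p_j(v)$ is light and its cell $Y$ is cheap, the gate is $\{z\}$, where $z$ is the first heavy node on the path from $p_j(v)$ to $r$ in $F_j$. Here $Y$ is a whole component, so $z$ is adjacent to $Y$.

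The *load* $\ell(U)$ of a gate $U$ is the number of trees that receive it. A gate is *thin* if $\ell(U)<b$. Every gate is either a heavy singleton or a cell that is not cheap and has load $a(U)$. Hence

$$
w(U)\ge h\,\ell(U)/b\qquad\text{for every thin gate }U\ne\{r\}. \tag{1}
$$

Call a gate *active* if all its nodes are active.

**Claim.** *If the active gates for $(v,h)$ have total load at least $b$, then $v$ can be activated in time at most $3h$.*

To prove the claim, consider the trees whose gates are active. In each of them the parent of $v$ is either active or assigned to a cheap cell adjacent to an active node. Complete these cheap cells one at a time, and stop as soon as $v$ has at least $b$ active neighbours. This must happen, because the parents are distinct. The cells completed before the last one satisfy $\sum a(Y)<b$, so their total weight is less than $h$. The last cell also has weight less than $h$. Activating $v$ then takes time at most $h$, which proves the claim.

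**The attack.** A *unit* is a singleton or a cell of any scale, so every gate is a unit. Mark each unit independently with probability

$$
q=\sqrt{\frac{\log k}{k\log n}}\le1 .
$$

Let $S$ be the sum of the weights of the marked units. Then $\mathbb E[S]\le q(W+8W\log n)\le9qW\log n$.

Independently of the marks, choose $i\in\{1,\dots,k\}$ uniformly at random. Go through the nodes of $F_i$, taking parents before children. Each node $v$ that is inactive when its turn comes starts a *round*. At that moment all its proper ancestors in $F_i$ are active. Call a scale $h$ *sufficient* for this round if, at its start, one of the following holds:

- (a) $h>w(v)$;
- (b) $h\le w(v)$ and the gate of $F_i$ for $(v,h)$ is not thin;
- (c) $h\le w(v)$ and the active gates for $(v,h)$ have total load at least $b$.

The largest scale satisfies (a). Let $h_v$ be the least sufficient scale. The round has two steps.

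*Step 1: activate $v$ in time at most $7h_v$.* In case (a) this is immediate, and in case (c) it follows from the Claim. In case (b), the gate of $F_i$ is either an ancestor of $v$, which is active, or a cell containing the active node $p_i(v)$. Complete it in time less than $4h_v$ and then apply the Claim.

*Step 2: for every scale $h\le w(v)$, complete every marked gate for $(v,h)$ that is not yet active.* A gate $U$ that contains a parent of $v$ takes time at most $w(U)$. Any other such gate is a singleton $\{z\}$ with $w(z)\ge h$, joined to $v$ through a cheap cell of weight less than $h$. It takes time at most $2w(z)$.

No unit is treated twice in Step 2, so these steps take total time at most $2S$. After the last round, $F_i$ and hence $K$ are active. The whole construction runs in polynomial time.

**The time spent in Step 1.** The rounds in which $h_v$ is the smallest scale contribute at most $n\cdot7W/n^2=7W/n$.

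In any other round, put $h=h_v/2$, so that Step 1 takes time at most $14h$. The scale $h$ is not sufficient. Thus $h\le w(v)$, the gate of $F_i$ for $(v,h)$ is thin, and the gates active at the start of the round have total load less than $b$. Let $X(v,h)$ be the total load of the marked thin gates for $(v,h)$.

Suppose first that $X(v,h)\ge2b$. Then the marked thin gates that are not active at the start of the round have total load greater than $b$. By (1), their weights sum to more than $h$. All of them are active at the end of the round, so no unit is counted in this way in two rounds. Rounds of this kind therefore contribute at most $14S$.

In every remaining round the following event occurs:

$$
B(v,h):\quad v\in F_i,\ \text{ the gate of $F_i$ for $(v,h)$ is thin, and }\ X(v,h)<2b .
$$

This event does not refer to the course of the attack. Its first two conditions depend only on $i$, and its third depends only on the marks. Let $t$ be the total load of the thin gates for $(v,h)$. By independence,

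$$
\Pr[B(v,h)]=\frac tk\,\Pr[X(v,h)<2b].
$$

If $qt<4b$, this is at most $4b/(qk)$. Otherwise, note that $X(v,h)$ has mean $qt$ and variance at most $q\sum_{U\text{ thin}}\ell(U)^2\le qbt$. Since $2b\le qt/2$, Chebyshev's inequality gives $\Pr[X(v,h)<2b]\le4b/(qt)$. In both cases $\Pr[B(v,h)]\le4b/(qk)$, and so

$$
h\Pr[B(v,h)]\le\min\left\{h,\ \frac{4w(v)}{qk}\right\}.
$$

The scales below $w(v)/k$ sum to at most $2w(v)/k$. At most $1+\log k$ scales lie in $[w(v)/k,\,w(v)]$. Summing over all $v$ and $h$, the expected time of the whole attack is at most

$$
\frac{7W}{n}+16\,\mathbb E[S]+14W\left(\frac2k+\frac{4(1+\log k)}{qk}\right)
=O\left(qW\log n+\frac{W\log k}{qk}\right).
$$

By the choice of $q$, and because $k=\Theta(\lambda)$, this is the stated bound. $\blacksquare$

### 4.4 A Bound Independent of the Size of the Network

Theorem 3 says nothing when $\lambda$ is fixed and $n$ grows. The following bound covers that case.

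**Theorem 4.** *Let $\lambda\ge4$, let $w\ge0$, and let $K$ be a $\lambda$-edge-connected set containing $r$. Starting from $r$, all nodes of $K$ can be activated in time $O(W\log\log\lambda/\log\lambda)$.*

*Proof.* As before, assume that $|K|\ge2$ and that $\lambda$ is large. Take $k=\lfloor\lambda/26\rfloor$ edge-disjoint trees containing $K$, and put $M=\lceil\log k\rceil$. Choose $s$ uniformly from $\{0,\dots,\lfloor\log k\rfloor\}$, and then choose a uniformly random set of $2^s$ trees. Let $G'$ be their union, and let $X_v$ be the number of chosen trees containing $v$.

The network $G'$ is connected and contains $K$. In it, each node $v\ne r$ has $X_v$ edge-disjoint paths to $r$. Hence $K'=\{r\}\cup\{v:X_v\ge M\}$ is $M$-edge-connected in $G'$. Apply Theorem 2 to $G'$ with all weights outside $K'$ set to zero. Played in $G$ with the true weights, the resulting sequence takes time at most

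$$
\frac{(3+2\ln M)W}{M}+\sum_{v:\,1\le X_v<M}w(v). \tag{2}
$$

Fix $v$, and let $\sigma$ be the fraction of the $k$ trees that contain it. Given $s$, the variable $X_v$ is hypergeometric, with mean $\mu_s=2^s\sigma$ and variance at most $\mu_s$. So $\Pr[1\le X_v<M\mid s]$ is at most $\mu_s$ by Markov's inequality. If $\mu_s\ge2M$, it is at most $4/\mu_s$ by Chebyshev's inequality.

Sum these probabilities over $s$. The terms with $\mu_s\le1$ contribute at most $2$, and those with $\mu_s\ge2M$ contribute at most $4$. There are at most $2+\log M$ other terms. Therefore $\Pr[1\le X_v<M]\le(8+\log M)/\log k$, and the expectation of (2) is $O(W\log\log\lambda/\log\lambda)$. $\blacksquare$

## 5 Which Networks Can Be Defended

### 5.1 Bounds on the Value

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $G$ be connected, let $\Phi\ge2m$, and let $\rho=\Phi/T\ge1$. Then:*

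1. *$\operatorname{val}(G,\Phi,T)\le L(\varepsilon\rho)+2\varepsilon n$ for every $\varepsilon>0$;*
2. *$\operatorname{val}(G,\Phi,T)\ge L(C\rho^2\log^2n)-4\rho$;*
3. *$\operatorname{val}(G,\Phi,T)\ge L\big((2\rho)^{C\rho}\big)-4\rho$;*
4. *$\operatorname{val}(G,\Phi,T)=n$ if $V$ is $C\rho\log(2\rho)$-edge-connected.*

*Proof.* Part 1 is Theorem 1 with $\lambda=\varepsilon\rho$.

For each of the other parts, let $\lambda$ be the connectivity it names and let $K$ be a largest $\lambda$-class. We may assume that $|K|>4\rho$. Indeed, parts 2 and 3 are trivial otherwise, and in part 4 we have $|K|=n>\lambda\ge4\rho$ once $C\ge4$.

Fix any defense. Then $W\le2m+\Phi\le2\rho T$. The attacker takes a node of least weight in $K$ as the seed, which needs time at most $W/|K|<T/2$. It remains to activate the rest of $K$ in time $W/(4\rho)\le T/2$. For large enough $C$, this is possible by Theorem 3 in part 2 (where we use $\lambda<n$), by Theorem 4 in part 3, and by Theorem 2 in part 4. $\blacksquare$

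Call a family of connected networks *defensible* if, for every $\varepsilon>0$, there is a $\rho$ such that all sufficiently large members satisfy $\operatorname{val}(G,\Phi,T)\le\varepsilon n$ whenever $\Phi\ge\rho T$.

**Corollary 1.** *A family of connected networks is defensible if and only if, for every $\varepsilon>0$, there is a $\lambda$ such that all sufficiently large members satisfy $L(\lambda)\le\varepsilon n$.*

In words, the only obstacle to an effective defense is a large set of nodes that no small cut separates.

*Proof.* If $L(\lambda)\le\varepsilon n$ and $\Phi\ge(\lambda/\varepsilon)T$, then Theorem 1 bounds the value by $3\varepsilon n$. Conversely, let $\rho\ge1$ witness defensibility for $\varepsilon$, and take $\Phi=2m$ and $T=\Phi/\rho$. Part 3 of Theorem 5 gives $L((2\rho)^{C\rho})\le\varepsilon n+4\rho$, which is at most $2\varepsilon n$ for large $n$. $\blacksquare$

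### 5.2 Optimality of the Exponents

**Theorem 6.** *For all integers $g\ge2$ and $N>\lambda\ge1$, there is a connected network with $gN+(g-1)\lambda$ nodes and $L(\lambda)\ge gN$ in which $\operatorname{val}(G,\Phi,T)\le N+2\lambda$ whenever $\Phi/T>g\sqrt\lambda$.*

*Proof.* Take a row of $g$ disjoint cliques of size $N$, and choose one *hub* in each. Join every two consecutive hubs by $\lambda$ paths of length two with new middle nodes. The union of the cliques is $\lambda$-edge-connected. The defender assigns $\Phi/(2g)$ to each hub and $\Phi/(2g\lambda)$ to each middle node.

Suppose that an attack captures two hubs. Let $z$ be the first and $z'$ the second. Just before $z'$ is captured, the active set is connected and contains no hub other than $z$. So it lies within the clique of $z$ and the middle nodes adjacent to $z$. The active neighbours of $z'$ are therefore $j\ge1$ middle nodes. Each of them was either the seed or activated with exactly one active neighbour. The attack thus takes time at least

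$$
\frac{\Phi}{2g}\left(\frac j\lambda+\frac1j\right)\ge\frac{\Phi}{g\sqrt\lambda}>T .
$$

Hence at most one hub is captured by time $T$. A connected set with at most one hub has at most $N+2\lambda$ nodes. $\blacksquare$

For large $\rho$, take $g=2$, $\lambda=\lceil\rho^2/4\rceil-1$, $N=\lambda^2$, $\Phi=2m$ and $T=\Phi/\rho$. Then $\log n=O(\log\rho)$ and $L(\lambda)=(1-o(1))n$, while the value is at most $(1/2+o(1))n$. So part 2 of Theorem 5 fails if $\rho^2$ is replaced by a smaller power of $\rho$, even with a larger power of $\log n$. The same network, with a hub as $r$, shows that Theorem 3 is optimal up to its logarithmic factors.

For the other exponent, take a clique with $n=\lceil C\rho\log(2\rho)\rceil+1$ nodes and $\Phi=2m=\rho T$. Its value is $n$ by part 4, whereas $L(n)=1$. So for any fixed $\varepsilon<1/2$ and $c>0$, part 1 fails for large $\rho$ if $\varepsilon\rho$ is replaced by $\varepsilon\rho^{1+c}$.

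## 6 Discussion and Conclusions

Suppose that the budget is at least the sum of the degrees, and let $\rho=\Phi/T\ge1$. The defender can then exploit cuts with far fewer than $\rho$ edges. She cannot protect any set of more than $4\rho$ nodes whose edge connectivity exceeds $\rho^2$ by a factor of order $\log^2 n$. In between, both outcomes occur, as cliques and the networks of Theorem 6 show. Our bounds are asymptotic, and they do not rank the heuristics of [1] at the small parameter values simulated there.

Three questions remain open. We do not know whether the factor $\log n$ in Theorem 3 can be replaced by a power of $\log\lambda$, which would make the threshold in part 3 of Theorem 5 nearly quadratic. The additive term $2\varepsilon n$ makes the upper bound weak when the attacker captures only a tiny fraction of the network, and a different parameter may govern that case. Finally, we treated only the basic activation time of [1], and the corresponding exponents for its nonlinear variants remain to be found.

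## Appendix A: Covering a Connected Set by Cells

*Proof of Lemma 1.* Take a rooted spanning tree of $Y$, and repeat the following step while the tree has weight at least $4h$.

Choose a deepest node $x$ whose proper descendants have total weight at least $h$. Such a node exists, because the root qualifies. The subtree of each child of $x$ has weight less than $2h$. Hence some collection of these subtrees has total weight in $[h,3h)$. Output their union together with $x$, and delete the subtrees while keeping $x$.

The output set is connected. Its weight lies in $[h,4h)$ and is at most twice the deleted weight. The remaining tree has weight greater than $h$.

When the process stops, the remaining tree has weight in $[h,4h)$, and we output it as the last set. Each node is deleted at most once, so the weights of the output sets sum to at most $2w(Y)$. $\blacksquare$
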